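# On the Stability and Separation of Kernel Data Shapley: An Elementary Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Rho and Kang proved that, in regularized kernel regression, a small kernel error forces a small error in every Data Shapley value, while a small prediction error does not. We reprove both halves of this result at full strength using elementary matrix algebra. One residual computation gives their kernel-approximation and gradient-flow bounds together. The separation follows by moving along a straight line of inverse matrices, which replaces their use of the constant-rank theorem. We also shorten the analysis of their Nyström counterexample and find its exact limiting values. A further residual computation removes the logarithm from the kernel-approximation bound, and the resulting rate is optimal.

## 1 Introduction

Data Shapley (Ghorbani & Zou, 2019; Jia et al., 2019) scores a training sample by its Shapley value (Shapley, 1953) in a game whose payoff is test performance. For kernel regression, each payoff requires a linear solve, so it is tempting to work with a low-rank kernel matrix.

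Shin, Rho and Kang (2026), cited below as SRK, analyzed what this substitution preserves. Their main result has two halves. The *stability* half bounds the Shapley error by the kernel error. The *separation* half says that the prediction error gives no such control. Their proofs treat each statement separately and draw on Hilbert-space estimates for gradient flow, the geometry of level sets, and the Shapley axioms. This leads to our question:

> *Can both stability and separation be read directly from the ridge equation?*

$$
\begin{array}{ccc}
&\boxed{\text{kernel error}}&\\[2pt]
{\scriptstyle\text{Cortes et al. (2010)}}\ \swarrow&&\searrow\ {\scriptstyle\text{Proposition 3.1}}\\[2pt]
\boxed{\text{prediction error}}&\underset{\text{Proposition 3.2}}{\nRightarrow}&\boxed{\text{Shapley error}}
\end{array}
$$

**Figure 1.** The core of SRK's kernel–prediction–Shapley (KPS) diagram, labeled with the numbering of this paper.

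They can. Stability comes from substituting the coefficients of one model into the ridge equation of the other. Separation comes from the fact that the prediction is linear in the inverse of the ridge matrix.

This paper contributes the following.

- We prove the two stability bounds [SRK, Props. 3.1 and 3.2] by one short argument, and recover their constants.
- We prove the separation [SRK, Prop. 3.3] with an explicit curve, and the Nyström counterexample [SRK, Cor. 3.1 and Prop. D.1] with one direct evaluation.
- As a supplement that the other proofs do not use, we improve the factor $(1+\log n)/n$ in the stability bound to the optimal $1/n$.

## 2 Preliminaries

**Notation.** The setting is that of SRK. The nonempty finite sets $N$ and $T$ index the training and test samples $(x_j,y_j)$, and $n=|N|$. Responses are real, with $|y_j|\le1$, and $Y_S=(y_j)_{j\in S}$. The kernel $k$ is positive semidefinite with $k(x,x)\le\kappa^2$, so $|k(x,x')|\le\kappa^2$ for all inputs. Blocks of its Gram matrix are written $K_{NN}$, $K_{TS}$, and so on. We fix $\rho>0$ and put $\beta=\kappa^2/\rho$. For a matrix, $\|\cdot\|_2$ is the spectral norm.

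**Data Shapley.** For a game $U:2^N\to\mathbb R$, the value of $i\in N$ is

$$
\phi_i(U)=\frac1n\sum_{s=0}^{n-1}\mathbb E_s\big[U(S\cup\{i\})-U(S)\big],\tag{1}
$$

where $\mathbb E_s$ averages over the $s$-element subsets $S$ of $N\setminus\{i\}$.

**Kernel regression games.** The responses and $K_{TN}$ stay fixed, and the training matrix is a variable symmetric matrix $G\succeq0$. For $S\subseteq N$ of size $s\ge1$ and $t\in[0,\infty]$, let

$$
A_S(G)=G_{SS}+\rho sI,\qquad
\mathcal P^S_{t,\rho}(G)=K_{TS}A_S(G)^{-1}\big(I-e^{-2tA_S(G)/s}\big)Y_S .
$$

This is the prediction of gradient flow at time $t$. At $t=\infty$ the exponential is read as $0$, which gives ridge regression. With $\mathcal P^\varnothing_{t,\rho}(G)=0$, put

$$
U^G_{t,\rho}(S)=-\frac1{|T|}\big\|Y_T-\mathcal P^S_{t,\rho}(G)\big\|_2^2,\qquad
\mathcal S_{t,\rho}(G)=\big(\phi_i(U^G_{t,\rho})\big)_{i\in N}.
$$

We omit the subscript $t$ when $t=\infty$, and abbreviate $\mathcal P^N_\rho$ to $\mathcal P_\rho$.

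**Eigen and Nyström approximations.** The rank-$r$ eigen approximation keeps the $r$ leading eigencomponents of $K_{NN}$. The Nyström approximation (Williams & Seeger, 2000) with landmark list $M$ is $K^{\rm nys}_{NN}=K_{NM}K_{MM}^\dagger K_{MN}$. *Uniform sampling* means that the landmarks are independent and uniform on $N$.

## 3 Kernel Approximation and Data Shapley

### 3.1 The Kernel–Prediction–Shapley relations

We begin with stability, treating finite training time and kernel error together.

**Proposition 3.1 (Stability).** *For all symmetric $n\times n$ matrices $K,L\succeq0$ and all $t\in[0,\infty]$,*

$$
\boxed{\ \|\mathcal S_{t,\rho}(K)-\mathcal S_\rho(L)\|_\infty\le4\beta(1+\beta)\Big(e^{-2\rho t}+\frac{1+\log n}{\rho n}\,\|K-L\|_2\Big).\ }
$$

The case $t=\infty$, $K=K_{NN}$ is the kernel-approximation bound [SRK, Prop. 3.2], with the same constant $4\kappa^2\rho^{-2}(1+\kappa^2/\rho)$. The case $K=L=K_{NN}$ is the gradient-flow bound [SRK, Prop. 3.1]. The proof is in Appendix B.1.

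We turn to separation. On the open cone of positive-definite matrices, $\mathcal P_\rho$ and $\mathcal S_\rho$ are rational functions of the entries and have no poles. They are therefore differentiable there.

**Proposition 3.2 (Separation).** *Suppose that $G_0\succ0$ and $\ker D\mathcal P_\rho(G_0)\not\subseteq\ker D\mathcal S_\rho(G_0)$. Then every neighborhood of $G_0$ contains a matrix $G\succ0$ with*

$$
\boxed{\ \mathcal P_\rho(G)=\mathcal P_\rho(G_0)\quad\text{and}\quad\mathcal S_\rho(G)\ne\mathcal S_\rho(G_0).\ }
$$

*In particular, no function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ satisfies*
$$
\|\mathcal S_\rho(K)-\mathcal S_\rho(L)\|_2\le\omega\big(\|\mathcal P_\rho(K)-\mathcal P_\rho(L)\|_2\big)
$$
*for all $K,L$ in a neighborhood of $G_0$.*

The last sentence is [SRK, Prop. 3.3]. The proof is in Appendix B.2. SRK also showed that the separation occurs for an approximation used in practice.

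**Corollary 3.1 (Informal, failure of uniform Nyström sampling).** *On SRK's two-cluster instances, the following holds with probability at least $1-n^{-1/3}$. The Nyström approximation leaves the full-data prediction unchanged, while on $\Theta(n^{1/3})$ samples the relative Shapley error tends to a positive constant.*

Appendix B.3 states this formally and computes the constant.

### 3.2 The optimal dependence on the sample size

The logarithm in Proposition 3.1 appears because the two terms of each marginal contribution are bounded separately. It disappears when they are compared.

**Proposition 3.3 (Stability without the logarithm).** *There is a constant $C_{\kappa,\rho}$, determined by $\kappa$ and $\rho$, such that every symmetric $L\succeq0$ satisfies*

$$
\boxed{\ \|\mathcal S_\rho(K_{NN})-\mathcal S_\rho(L)\|_\infty\le\frac{C_{\kappa,\rho}}{n}\,\|K_{NN}-L\|_2.\ }
$$

*For $\kappa=1$ and any $\rho>0$, the factor $1/n$ cannot be replaced by one that is $o(1/n)$.*

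For example, the rank-$r$ eigen approximation has Shapley error at most $C_{\kappa,\rho}\lambda_{r+1}(K_{NN})/n$. The proof is in Appendix B.4.

## 4 Comparison and Q&A

**Q. What has been removed from the earlier proofs?**

**A. The differential geometry, the separate theory of gradient flow, and the indirect analysis of the counterexample.**

The only earlier proofs we know are those of SRK.

| Statement | Ingredients in SRK | Ingredients here |
|---|---|---|
| Two stability bounds | Two separate proofs, using a spectral expansion of the flow in the RKHS, a norm comparison of Haas et al. (2023), a resolvent estimate and a Shapley perturbation lemma | One residual, equation (3), and definition (1) |
| Separation | An enlarged domain, two derivative formulas, a rank computation, the constant-rank level-set theorem and a tangent-space dimension count | One explicit curve, equation (4) |
| Nyström example | Upper and lower bounds for two quantities on the large cluster, transferred to the small cluster by symmetry and efficiency | One evaluation on the small cluster, equation (5) |

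**Q. Is the gain the same in every part?**

**A. No. It is smallest for the kernel-approximation bound taken alone.**

SRK's proof of that bound is already elementary. At $t=\infty$ our residual is a form of their resolvent identity, and the harmonic sum is the same. There we condense their mechanism and do not replace it. The benefit is that the condensed argument also covers gradient flow and leads to Proposition 3.3.

## 5 Conclusion

Stability and separation both follow from the ridge equation. Its residual controls each coalition's utility, and its solution is linear in the inverse matrix. These facts give SRK's stability and separation results in a few lines each.

**Limitations and future work.** Like the original results, ours concern squared-error utility, an exact test–train block and the ridge $\rho|S|$. They do not cover the accuracy utility and fixed ridge used in SRK's algorithm LRFShap. We have not determined the best dependence on $\kappa$ and $\rho$.

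**AI use statement.** This paper was written by an AI system. The proofs have not been formally machine-checked.

## References

- O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2002.
- C. Cortes, M. Mohri and A. Talwalkar. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.
- A. Ghorbani and J. Zou. Data Shapley: Equitable valuation of data for machine learning. *ICML*, 2019.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- N. J. Higham. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
- R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.
- X. Mao and J. Liu. SCALE: Size-conditioned approximation of Data Shapley via local expansions. arXiv:2612.14248, 2026.
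- L. S. Shapley. A value for n-person games. *Contributions to the Theory of Games II*, 1953.
- S. Shin, D. Rho and M. Kang (SRK). On the low rank theory of Data Shapley: A kernel perspective. arXiv:2611.36228, 2026.
- M. Tamine, B. Heymann, M. Vono and P. Loiseau. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374, 2026.
- C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2000.

## Appendix A. Related work

**Perturbation of kernel regression.** Cortes et al. (2010) bounded the change in a ridge predictor by the spectral norm of the kernel error, and SRK applied an estimate of this kind to every coalition. Bounding an error through a residual is standard in numerical linear algebra (Higham, 2002). Comparing fits that differ in one sample, as in Appendix B.4, is the basic idea of algorithmic stability (Bousquet & Elisseeff, 2002).

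**Perturbation of Shapley values.** The passage from a $1/|S|$ bound on utilities to a $(\log n)/n$ bound on values already appears in Jia et al. (2019). Tamine et al. (2026) obtain the scale $(\log n)/n$ for the values themselves in a population model. Mao and Liu (2026) point out that utility errors can cancel in the Shapley formula, and they approximate marginal contributions directly. Proposition 3.3 uses a cancellation of this kind for kernel errors.

**Prediction versus valuation.** The separation statement and the two-cluster instance are due to SRK. Their rank computation factors $D\mathcal P_\rho$ through $H\mapsto QHQ$, where $Q$ is the inverse ridge matrix. Our curve (4) uses the corresponding factorization of $\mathcal P_\rho$ itself. The coalition utilities in Appendix B.3 were also computed by SRK. Our contribution there is the evaluation of the Shapley values.

None of these works is needed to verify the proofs below.

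## Appendix B. Theoretical analysis

### B.1 Proof of Proposition 3.1

*Proof.* Fix $S$ of size $s\ge1$. For $G\succeq0$ we have $A_S(G)\succeq\rho sI$, and each row of $K_{TS}$ has length at most $\kappa^2\sqrt s$. Hence

$$
\|K_{TS}A_S(G)^{-1}v\|_\infty\le\beta\,\|v\|_2/\sqrt s\qquad(v\in\mathbb R^S).\tag{2}
$$

Let $F=e^{-2tA_S(K)/s}$, so that $0\preceq F\preceq e^{-2\rho t}I$. Let $a=A_S(K)^{-1}(I-F)Y_S$ be the coefficient vector of the first model. Since $\|Y_S\|_2\le\sqrt s$, we have $\|a\|_2\le1/(\rho\sqrt s)$. Substituting $a$ into the ridge equation for $L$ leaves the residual

$$
r=A_S(L)a-Y_S=(L-K)_{SS}\,a-FY_S,\qquad
\frac{\|r\|_2}{\sqrt s}\le\delta_s:=\frac{\|K-L\|_2}{\rho s}+e^{-2\rho t}.\tag{3}
$$

The predictions $\mathcal P^S_{t,\rho}(K)=K_{TS}a$ and $\mathcal P^S_\rho(L)$ differ by $K_{TS}A_S(L)^{-1}r$. By (2), their entries lie in $[-\beta,\beta]$ and differ by at most $\beta\delta_s$. On this interval each loss $p\mapsto(y_j-p)^2$ is $2(1+\beta)$-Lipschitz, so

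$$
|U^K_{t,\rho}(S)-U^L_\rho(S)|\le2\beta(1+\beta)\,\delta_s .
$$

The two games agree at $\varnothing$, and each size $1,\dots,n$ occurs at most twice in (1). Their Shapley values therefore differ by at most $\frac4n\beta(1+\beta)\sum_{s=1}^n\delta_s$. Finally, $\sum_{s=1}^n1/s\le1+\log n$. ∎

**The gradient-flow constant.** SRK's statement asks only for some constant, but their proof yields $4\sqrt\beta(1+\sqrt\beta)$. The proof above gives this value too. Let $G=K_{NN}$, $u=A_S(G)^{-1}v$ and $j\in T$. Cauchy–Schwarz for the Gram matrix gives

$$
|K_{jS}u|^2\le\kappa^2u^\top K_{SS}u\le\kappa^2v^\top A_S(G)^{-1}v\le\beta\|v\|_2^2/s .
$$

So when $K=L=K_{NN}$, inequality (2) and the rest of the proof hold with $\sqrt\beta$ in place of $\beta$.

### B.2 Proof of Proposition 3.2

*Proof.* Choose a symmetric $H$ with $D\mathcal P_\rho(G_0)[H]=0$ and $D\mathcal S_\rho(G_0)[H]\ne0$. Put $Q=(G_0+\rho nI)^{-1}$ and

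$$
G_\tau=(Q-\tau QHQ)^{-1}-\rho nI=G_0+\tau H+O(\tau^2).\tag{4}
$$

For small $|\tau|$, this matrix is defined, symmetric and positive definite. Its prediction

$$
\mathcal P_\rho(G_\tau)=K_{TN}(Q-\tau QHQ)Y_N
$$

is affine in $\tau$, with derivative $D\mathcal P_\rho(G_0)[H]=0$ at $\tau=0$. It is therefore constant. The derivative of $\mathcal S_\rho(G_\tau)$ at $\tau=0$ is $D\mathcal S_\rho(G_0)[H]\ne0$, so $\mathcal S_\rho(G_\tau)\ne\mathcal S_\rho(G_0)$ for all small $\tau\ne0$. For the pair $(G_0,G_\tau)$, a bound by $\omega$ would give $0<\omega(0)=0$. ∎

**Remark B.1 (The hypothesis can be met).** Take $n=2$, $G_0=I$ and $Y_N=(1,1)^\top$. Take one test sample with response $0$ and $K_{TN}=(1,0)$, and let $H=(1,-1)^\top(1,-1)$. Since $HY_N=0$, the prediction is constant along $I+\tau H$. The only utility that varies is that of $\{1\}$, which equals $-(1+\rho+\tau)^{-2}$. Thus the value of sample $1$ has derivative $(1+\rho)^{-3}\neq0$ at $\tau=0$.

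### B.3 Proof of Corollary 3.1

Let $B\subset N$ have even size $b$, with $2\le b<n$. Give half of $B$ the response $1$, the other half $-1$, and all remaining training samples $0$. Take two test samples, both with response $1$. Use $k(x,x')=\cos(x-x')$, so that $\kappa=1$. The inputs are $0$ on $B$ and $\pi/2$ on $N\setminus B$, and the test inputs are $0$ and $\pi$.

The rows of $K_{TN}$ are then $\pm\mathbf 1_B^\top$, and $K_{NN}=G^{(1)}$, where

$$
G^{(c)}=\mathbf 1_{N\setminus B}\mathbf 1_{N\setminus B}^\top+c\,\mathbf 1_B\mathbf 1_B^\top\qquad(c\in\{0,1\}).
$$

Draw $b$ Nyström landmarks by uniform sampling. For $b=2\lfloor n^{1/3}/2\rfloor$, these are exactly SRK's matrices, responses and sampling scheme. Put $Z_c=\sum_{s\ge1}(c+\rho s)^{-2}$, so that $Z_0>Z_1>0$.

**Proposition B.1 (Limiting values in the two-cluster instance).** *The rank-two eigen approximation equals $K_{NN}$. With probability at least $1-b^2/n$, we have $K_{NN}^{\rm nys}=G^{(0)}$. For both $c\in\{0,1\}$, we have $\mathcal P_\rho(G^{(c)})=0$ and, uniformly over $i\in B$,*

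$$
n\,[\mathcal S_\rho(G^{(c)})]_i=-Z_c+O_\rho\Big(\frac{b\log n+b^2}{n}\Big).\tag{5}
$$

For SRK's choice of $b$, the failure probability is at most $n^{-1/3}$ and the remainder is $O_\rho(n^{-1/3})$. So the exact values on $B$ are $\Theta_\rho(1/n)$ in magnitude. On the stated event the Nyström errors on $B$ are also $\Theta_\rho(1/n)$, which gives [SRK, Prop. D.1]. The relative error tends to $Z_0/Z_1-1>0$, which proves the corollary.

*Proof.* The matrix $K_{NN}$ has rank two. By a union bound, no landmark lies in $B$ with probability at least $1-b^2/n$. In that case $K_{NM}=\mathbf 1_{N\setminus B}\mathbf 1^\top$ and $K_{MM}^\dagger=b^{-2}\mathbf 1\mathbf 1^\top$, so $K^{\rm nys}_{NN}=G^{(0)}$.

Let $|S|=s\ge1$ and $h=|S\cap B|$. The matrix $A_S(G^{(c)})$ multiplies $\mathbf 1_{S\cap B}$ by $ch+\rho s$. The two test predictions are therefore $\pm p(S)$, and the utility is $-1-p(S)^2$, where

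$$
p(S)=\frac{\sum_{j\in S\cap B}y_j}{ch+\rho s},\qquad p(\varnothing)=0 .
$$

The responses on $B$ sum to zero, so $p(N)=0$.

Now fix $i\in B$ and a possibly empty $S\subseteq N\setminus\{i\}$. Write the marginal contribution as

$$
p(S)^2-p(S\cup\{i\})^2=-\big(c+\rho(s+1)\big)^{-2}+\xi(S).
$$

If $h=0$, then $\xi(S)=0$. If $h\ge1$, then $|p(S)|$ and $(c+\rho(s+1))^{-1}$ are at most $h/(\rho s)$, while $|p(S\cup\{i\})|\le2h/(\rho s)$. Hence $|\xi(S)|\le6h^2/(\rho s)^2$. Moreover,

$$
\mathbb E_s[h^2]=\mathbb E_s[h]+\mathbb E_s[h(h-1)]\le sb/n+(sb/n)^2 .
$$

Substituting into (1),

$$
\Big|\,n[\mathcal S_\rho(G^{(c)})]_i+\sum_{s=1}^n(c+\rho s)^{-2}\Big|\le\frac6{\rho^2}\sum_{s=1}^{n-1}\Big(\frac b{ns}+\frac{b^2}{n^2}\Big).
$$

The omitted tail of $Z_c$ is at most $1/(\rho^2n)$, and (5) follows. ∎

### B.4 Proof of Proposition 3.3

*Proof.* Write $K=K_{NN}$, $E=K-L$, $\varepsilon=\|E\|_2$ and $\Delta=U_\rho^K-U_\rho^L$. The symbol $\lesssim$ hides constants that depend only on $\kappa$ and $\rho$. The utility is an average over test samples and $\phi_i$ is linear. So we may assume that there is one test sample, with response $\eta$ and kernel row $w^\top=K_{TN}$.

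For $|S|=s\ge1$, let $u^S=A_S(K)^{-1}w_S$ and $v^S=A_S(L)^{-1}Y_S$, extended by zeros outside $S$. The predictions under $K$ and $L$ are $Y_N^\top u^S$ and $w^\top v^S$. Since $w_S=A_S(K)u^S$ and $Y_S=A_S(L)v^S$, the second minus the first equals $(u^S)^\top Ev^S$. Thus

$$
\Delta(S)=g(S)\,(u^S)^\top Ev^S,\qquad g(S)=Y_N^\top u^S+w^\top v^S-2\eta.\tag{6}
$$

As in Appendix B.1, $\|u^S\|_2,\|v^S\|_2\lesssim s^{-1/2}$ and both predictions lie in $[-\beta,\beta]$. In particular $|g(S)|\lesssim1$ and $|\Delta(S)|\lesssim1$.

Let $i\notin S$ and $S'=S\cup\{i\}$. Substituting $v^S$ into the ridge equation of $S'$ gives, as vectors indexed by $S'$,

$$
A_{S'}(L)(v^S-v^{S'})=\rho v^S+\big((Lv^S)_i-y_i\big)e_i ,
$$

where $e_i$ is the $i$th coordinate vector. Since $L=K-E$, we have $|(Lv^S)_i|\le(\kappa^2\sqrt s+\varepsilon)\|v^S\|_2\lesssim1+\varepsilon s^{-1/2}$. Therefore

$$
\|v^S-v^{S'}\|_2\lesssim\theta:=s^{-1}+\varepsilon s^{-3/2}.
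$$

The same computation with $(K,w)$ in place of $(L,Y_N)$ gives $\|u^S-u^{S'}\|_2\lesssim\theta$. Cauchy–Schwarz on $S'$ then gives $|g(S')-g(S)|\lesssim\sqrt s\,\theta$. Changing $g$, $u$ and $v$ in (6) one at a time, we obtain

$$
|\Delta(S')-\Delta(S)|\lesssim\varepsilon\theta s^{-1/2}=\varepsilon s^{-3/2}+\varepsilon^2s^{-2}.
$$

Since $|\Delta|\lesssim1$, the last term may be replaced by $\min\{1,\varepsilon^2s^{-2}\}$. The term $s=0$ of (1) is $\Delta(\{i\})$, and $|\Delta(\{i\})|\lesssim\varepsilon$ by (6). Hence

$$
n\,|\phi_i(\Delta)|\lesssim\varepsilon+\varepsilon\sum_{s\ge1}s^{-3/2}+\int_0^\infty\min\{1,\varepsilon^2x^{-2}\}\,dx\le\varepsilon+3\varepsilon+2\varepsilon .
$$

For optimality, take $b=2$ in Proposition B.1 and $L=G^{(0)}$. Then $\|K_{NN}-L\|_2=2$, while (5) shows that the Shapley error on $B$ is $(Z_0-Z_1+o(1))/n$. ∎
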